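# Homotopic Subgradient Descent for the Hinge Loss on Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Molitor, Needell and Ward proved that subgradient descent on the hinge loss, with regularization decreasing to zero, finds the hard-margin linear SVM. We prove that this bias holds for every locally Lipschitz, piecewise analytic network with a linear output layer. No homogeneity or smoothness is needed, and the examples may arrive in adversarial order, subject to a weak revisiting condition.

Let the step size decay like $k^{-a}$ and the regularization like $k^{-b}$, and suppose the loss is small at one sufficiently late step. If $a+b\le 1<2a+b$, the iterates converge to a single KKT point of the hard-margin problem, and the output layer converges to the hard-margin SVM for the learned features. Neither inequality can be relaxed. The margin converges at a polynomial rate whose exponent is independent of the architecture and can be taken arbitrarily close to $1/2$.

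## 1 Introduction

A classifier with many parameters can fit its training data in many ways, and the optimization method chooses among them. For linear classifiers, gradient descent on the logistic loss chooses the maximal margin direction, at a logarithmic rate [SHN+18]. Molitor, Needell and Ward [MNW19] treated the non-smooth hinge loss. Their homotopic method lowers the regularization parameter during a single run and reaches the hard-margin SVM at the rate $O(k^{-1/6+\delta})$. Dual versions were studied in [APRV22].

The motivation in [MNW19] was to understand neural networks. For networks, max-margin theory concerns losses with exponential tails, which send the weights to infinity and so require some form of homogeneity. Lyu and Li [LL20] showed that limit directions of homogeneous networks are KKT points, and Ji and Telgarsky [JT20] proved that the direction of gradient flow converges. Cai et al. [CZW+25] treated nearly homogeneous networks. For discrete steps on non-smooth homogeneous networks, Schechtman and Schreuder [SS25] proved convergence to the *set* of KKT directions, assuming that the normalized margin stays bounded away from zero.

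Two other lines of work are close. Boursier, Pesme and Dragomir [BPD25] show that small weight decay reduces the norm along a manifold of minimizers, for gradient flow on smooth Morse–Bott losses. For a fixed tame objective, bounded subgradient sequences approach the critical set [DDKL20], and they converge when the steps are of order $1/k$ [LS25, CS26]. These results do not cover a non-smooth loss with vanishing regularization. There the term that selects the solution is negligible compared with a single hinge update, and the updates are not unbiased estimates of any gradient when the order is adversarial.

We show that the homotopic method nevertheless has a max-margin bias on general networks.

### 1.1 Contributions

We determine exactly which polynomial schedules force convergence to a KKT point once the data are fitted. Boundedness of the iterates and persistence of the fit are conclusions of the theorem. We also obtain architecture-independent exponents for the convergence of the margin, and for the distance from the output layer to the SVM on the current features. A last-layer SVM property was proposed for the cross-entropy loss in [LDG18].

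The proof has two main parts. The first extends Novikoff's perceptron bound [Nov62] to networks, through a uniform version of the semismoothness of tame functions [BDL09]. The second is an energy inequality for the weight norm. It tests the iteration against Lipschitz vector fields that are almost orthogonal to every hinge update. Such fields are familiar from Lipschitz stratifications [Par94], which [LS25] introduced to subgradient analysis. We obtain ours from a selection theorem of Fefferman and Shvartsman [FS18].

### 1.2 Organization

Section 2 describes the setting and Section 3 states the results. Section 4 derives the main theorem from lemmas that are proved in Appendix A. Section 5 shows that the range of schedules is sharp. Section 6 discusses sampling and initialization.

## 2 Problem Setup

The data are $(x_j,y_j)$, $j=1,\dots,n$, with $y_j\in\{-1,1\}$. The network is $\langle u,\phi(v;x)\rangle$, with parameters $w=(u,v)\in\mathbb R^d$. Here $u$ is the output layer and $v$ contains all other weights. Put
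$$\phi_j(v)=y_j\phi(v;x_j),\qquad f_j(w)=\langle u,\phi_j(v)\rangle,\qquad \mathcal L(w)=\frac1n\sum_j(1-f_j(w))_+ .$$
Let $q=\min_jf_j$ and $h=(1-q)_+$, so that $\mathcal L\le h\le n\mathcal L$. The hard-margin problem is
$$\text{minimize } Q(w):=\tfrac12\|w\|^2\quad\text{subject to}\quad f_j(w)\ge1\ \text{ for all }j.$$
Throughout, *definable* means globally subanalytic [DM96].

**Assumption 2.1.** Each $\phi_j$ is locally Lipschitz. Gradients of $f_j$ are drawn from a locally bounded set-valued map $D_j$ with closed graph and nonempty convex values, such that:

1. along every absolutely continuous curve, for almost every $t$, we have $\frac d{dt}f_j(w(t))=\langle g,w'(t)\rangle$ for all $g\in D_j(w(t))$;
2. the $u$-block of every $g\in D_j(w)$ is $\phi_j(v)$;
3. the restrictions of $f_j$ and $D_j$ to every ball are definable.

This covers networks built from affine maps, ReLU, GELU, sigmoids, max-pooling, residual connections, softmax attention, and layer normalization with a positive stabilizer. For $D_j$ one may take the Clarke subdifferential or the convexified backpropagation field [DDKL20, BP21].

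A point $w$ is a *KKT point* if $q(w)\ge1$ and
$$w=\sum_j\alpha_jg_j,\qquad g_j\in D_j(w),\quad\alpha_j\ge0,\quad\alpha_j(f_j(w)-1)=0. \tag{1}$$
Let $u^*(v)$ be the hard-margin SVM for fixed features, that is, the shortest $u$ with $q(u,v)\ge1$. The $u$-block of (1) is the optimality condition for this convex problem. Hence every KKT point has $u=u^*(v)$.

> **Algorithm 1 (homotopic subgradient method).** At step $k$, receive weights $p_{kj}\ge0$ with $\sum_jp_{kj}\le1$, choose $g_{kj}\in D_j(w_k)$, and set
> $$w_{k+1}=(1-\beta_k)w_k+\sum_j\mu_{kj}g_{kj},\tag{2}$$
> where $\beta_k=\eta_k\lambda_k$ and $\mu_{kj}=\eta_kp_{kj}\mathbf 1\{f_j(w_k)\le1\}$.

For a linear model and $p_{kj}=1/n$, this is the method of [MNW19] without its averaging step. A run may start at any index of the schedule. Example $j$ is *active* when $f_j\le1$.

**Assumption 2.2.** The step sizes $\eta_k$ are nonincreasing, $\eta_k\asymp k^{-a}$, and $\lambda_k\asymp k^{-b}$, with $a,b>0$. There is a sequence $\nu_k\to\infty$ such that $\sum_{k\le i<k+k^b}p_{ij}\ge\nu_k$ for all $j$ and $k$.

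Subject to this, the weights may depend on the iterates in any way.

Given $R>0$, let $B$ and $B^+$ be the closed balls of radii $R+2$ and $R+4$ about the origin. Let $G\ge1$ bound $\|w\|$, the norms of elements of $D_j(w)$, and the Lipschitz constants of $f_j$ and $\phi_j$ on $B^+$. We consider only indices beyond which $\lambda_k\le1$ and $\eta_k\le1/(2G)$. Constants may depend on the network, the data, $R$ and the sequences $\eta,\lambda,\nu$. Constants in asymptotic statements may also depend on the run. Write
$$\mu_k=\sum_j\mu_{kj},\qquad M(k,l)=\sum_{k\le i<l}\mu_i,\qquad T(k,l)=\sum_{k\le i<l}\beta_i .$$
Inside $B^+$, the path from $w_k$ to $w_l$ has length at most $G(M(k,l)+T(k,l))$.

**Lemma 2.3.** There is $C$ with the following property. If $w_k\in B$ and $\rho:=h(w_k)+T(k,l)+\eta_k\le1/C$, then $w_k,\dots,w_l\in B^+$ and $M(k,l)\le C\rho$.

*Remark.* The proof uses nothing about the order of the examples. With no regularization, a small constant step $\eta$ and one example per step, it bounds the total number of updates by $C(1+h(w_k)/\eta)$. This is a local perceptron theorem for networks.

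## 3 Main Results

Call a run *fitted* if it has a limit point with zero loss. This is necessary for convergence to a KKT point. The theorem shows that a single step suffices to guarantee it.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, with $a+b\le1$. For every $R$ there are $k_R$ and $\ell_R>0$ such that a run is fitted whenever
$$\|w_{k_0}\|\le R\quad\text{and}\quad\mathcal L(w_{k_0})\le\ell_R\quad\text{for some }k_0\ge k_R.\tag{3}$$
Every fitted run has the following properties.

1. It is bounded, $\mathcal L(w_k)=O(k^{-a})$, and all its limit points are KKT points.
2. The norms $\|w_k\|$ converge to some $\rho^*>0$. If $a+b<1$, then for every $\delta\in(0,a)$,
$$\big|\|w_k\|-\rho^*\big|+|q(w_k)-1|=O(k^{-c}),\qquad c=\min\{a-\delta,\ 1-a-b\}.$$
3. If $2a+b>1$, then $w_k$ converges to a KKT point $w^*$. If also $a+b<1$, then $\|w_k-w^*\|=O(k^{-c'})$ for some $c'>0$.

The conditions $a+b\le1<2a+b$ say that $\sum\eta_k\lambda_k=\infty$ and $\sum\eta_k^2\lambda_k<\infty$. The step sizes need not be square summable. Both conditions are necessary.

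**Theorem 3.2.** There are a homogeneous cubic network with five parameters and a dataset with three distinct points for which the full-batch method behaves as follows. If $a+b>1$, some fitted runs converge to points that are not KKT points. If $2a+b\le1$, fitted runs exist and none of them converges.

Taking $a=1/2$ and $b$ small in Theorem 3.1 gives convergence together with the rate $O(k^{-1/2+b})$ in part 2. The original schedule is also covered.

**Corollary 3.3.** Use the step sizes and regularization parameters of [MNW19, Corollary 3.2]. Then every fitted run converges to a KKT point, and the quantity in part 2 is $O(k^{-1/3})$.

Indeed, stage $s$ of that schedule has about $s^2$ steps, with $\lambda\asymp s^{-1/2}$ and $\eta\asymp s^{-1-\alpha}$ for some $\alpha\in(1/4,1/2)$. Thus $a=(1+\alpha)/3$ and $b=1/6$.

For a linear model, every feasible $w$ satisfies $\|w-w^*\|^2\le\|w\|^2-\|w^*\|^2$. Applying this to $w_k/q(w_k)$ recovers the rate $O(k^{-1/6})$, now for the last iterate.

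### 3.1 Convergence rates for angle and margin gaps

If the network is homogeneous of degree $m$, part 2 shows that the normalized margin $q(w_k)/\|w_k\|^m$ converges at the rate $O(k^{-c})$. For every network, the output layer tracks the best linear classifier on the current features.

**Lemma 3.4.** Consider a fitted run with $a+b<1$, and let $u_k^*=u^*(v_k)$. Then $\|u_k-u_k^*\|=O(k^{-c/3})$, and
$$1-\frac{\langle u_k,u_k^*\rangle}{\|u_k\|\|u_k^*\|}=O(k^{-2c/3}),\qquad \frac1{\|u_k^*\|}-\frac{q(w_k)}{\|u_k\|}=O(k^{-2c/3}).$$

The table compares these results with earlier ones. Every row about networks assumes some form of fit to the data.

| | Model | Loss | Dynamics | Conclusion |
|---|---|---|---|---|
| [MNW19] | linear | hinge | full batch | convergence, rate $k^{-1/6+\delta}$ |
| [LL20, JT20] | homogeneous | exponential tail | flow | direction converges to a KKT point |
| [CZW+25] | nearly homogeneous | exponential tail | flow, or steps if smooth | the same, for the homogenized model |
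| [SS25] | homogeneous | exponential tail | full or random batches | limit directions are KKT points |
| Theorem 3.1 | Assumption 2.1 | hinge | adversarial batches | convergence to a KKT point, margin rate up to $k^{-1/2+\delta}$ |

## 4 Proof of Theorem 3.1

Lemma 4.1 keeps the iterates within one step size of feasibility. Lemmas 4.3 and 4.4 supply directions that the hinge updates barely affect. Lemma 4.5 shows that the motion in these directions is due to weight decay. Lemma 4.6 is the energy inequality.

### 4.1 Useful lemmas

**Lemma 4.1.** Let $a+b\le1$. There are $C_0,k_R,\ell_R>0$ such that (3) implies the following. There is $k_1\ge k_0$ with $\|w_{k_1}\|\le R+\frac12$. If $k_*\le\infty$ is the first later index with $\|w_{k_*}\|>R+1$, then for $k_1\le k\le l\le k_*$,
$$h(w_k)\le C_0\eta_k,\qquad M(k,l)\le C_0(T(k,l)+\eta_k).$$

An *$\eta$-path* is a finite sequence in $B$ that satisfies the recursion (2), for some $0<\beta_i\le\eta$, $\mu_{ij}\ge0$ and $g_{ij}\in D_j(w_i)$, together with
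$$\mu_{ij}>0\ \Rightarrow\ |f_j(w_i)-1|\le C_0\eta,\qquad M(i,i')\le C_0\hat T(i,i')\quad(i\le i'),\tag{4}$$
where $\hat T=T+\eta$. Each segment $w_k,\dots,w_l$ in Lemma 4.1 is an $\eta_k$-path. For an $\eta$-path, put
$$E(i,i')=Q(w_{i'})-Q(w_i)+\frac{\|w_{i'}-w_i\|^2}{2\hat T(i,i')}.$$

**Definition 4.2.** Let $z\in B$, $\xi\in\mathbb R^d$ and $L>0$. For $w\in B$, let $\Gamma(w)$ be the set of $V\in\mathbb R^d$ such that
$$\|V-\xi\|\le L\|w-z\|,\qquad|\langle V,w\rangle-\langle\xi,z\rangle|\le L|Q(w)-Q(z)|,$$
$$|\langle V,g\rangle|\le L|f_j(w)-1|\quad\text{for all }j\text{ and all }g\in D_j(w).$$
The pair $(z,\xi)$ is *$L$-admissible* if, for any $2^d$ points $z_i\in B$, there are $V_i\in\Gamma(z_i)$ with $\|V_i-V_{i'}\|\le L\|z_i-z_{i'}\|$ for all $i,i'$.

Admissibility is a definable condition on $(z,\xi,L)$, because it involves a fixed number of points. It is preserved by increasing $L$, and by multiplying $\xi$ and $L$ by the same positive number.

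**Lemma 4.3.** For every definable family of curves in $B$ there is $K$ with the following property. For every curve $z$ in the family and every $L>0$, the pair $(z(\sigma),z'(\sigma))$ is $L$-admissible outside a set of $\sigma$ of measure at most $K/L$.

**Lemma 4.4.** Let $0<Q^*\le(R+1)^2/2$. There are $\kappa\in(0,\frac12)$ and $C$ such that, whenever $0<e:=Q(z)-Q^*\le1/C$, some $C$-admissible pair $(z,\xi)$ has $\langle\xi,z\rangle=e$ and $\|\xi\|\le Ce^\kappa$.

**Lemma 4.5.** For each $\gamma\in(0,1)$ there is $C$ with the following property. Let $w_k,\dots,w_l$ be an $\eta$-path and let $H\ge\eta^{1-\gamma}$. Suppose that $E(i,i')\le H\hat T(i,i')^\gamma$ for all $k\le i\le i'\le l$, and put
$$\Delta=Q(w_k)-Q(w_l)+2H\hat T(k,l)^\gamma .$$
Then every $L$-admissible pair $(w_k,\xi)$ satisfies
$$\big|\langle\xi,\ w_l-w_k+T(k,l)w_k\rangle\big|\le CL\,\hat T(k,l)\,\Delta .$$

**Lemma 4.6.** For each $\gamma\in(0,1)$ there is $C$ such that, for every $\eta>0$, every $\eta$-path $w_k,\dots,w_l$ satisfies $E(k,l)\le C\eta^{1-\gamma}\hat T(k,l)^\gamma$.

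### 4.2 Proof of Theorem 3.1

A fitted run satisfies (3) for some $R$, and part 1 implies that a run is fitted. It therefore suffices to derive parts 1–3 from (3).

*Boundedness.* Let $\tau_k=1+\sum_{i<k}\beta_i$. It has order $k^{1-a-b}$ if $a+b<1$, and order $\log k$ if $a+b=1$. Fix $s$ with $0<s<a/(1-a-b)$, where the upper bound is $\infty$ in the second case. Choose $\gamma$ so small that $\eta_k^{1-\gamma}\tau_k^\gamma\le C\tau_k^{-s}$. Lemmas 4.1 and 4.6 give
$$Q(w_l)-Q(w_k)+\frac{\|w_l-w_k\|^2}{2(T(k,l)+\eta_k)}\le C\tau_k^{-s}\tag{5}$$
whenever $k_1\le k\le l\le k_*$ and $\tau_l\le3\tau_k$.

Sum (5) over windows on which $\tau$ grows by a factor between $2$ and $3$, with one final shorter window. This gives
$$Q(w_l)\le Q(w_k)+C\tau_k^{-s}\qquad(k_1\le k\le l\le k_*).\tag{6}$$
Using one fixed value of $s$ and enlarging $k_R$, we conclude that $k_*=\infty$. Thus the run is bounded and $h(w_k)=O(\eta_k)$.

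By (6), $Q(w_k)$ has a limit $Q^*$, and $e_k:=Q(w_k)-Q^*\ge-C\tau_k^{-s}$. We have $Q^*>0$ because $h(0)=1$.

*Limit points.* Let $w_k\to\bar w$ along a subsequence. For each such $k$ choose $l$ with $1\le T(k,l)\le2$. By (5), all of $w_k,\dots,w_l$ tend to $\bar w$, uniformly. Summing (2) yields
$$\frac1{T(k,l)}\sum_j\sum_{k\le i<l}\mu_{ij}g_{ij}\longrightarrow\bar w .$$
By (4), the coefficients $\sum_i\mu_{ij}/T(k,l)$ are bounded, so we may assume that they converge to numbers $\alpha_j$. If $\alpha_j>0$, then $f_j(\bar w)=1$ by (4). In that case the weighted averages of the $g_{ij}$ accumulate in $D_j(\bar w)$, by convexity and the closed graph property. This proves (1), and hence part 1.

*Rates.* Take $\kappa$ from Lemma 4.4 and put $s_1=\min\{s,1/(1-2\kappa)\}$. Fix a small $\epsilon>0$. For large $k$, choose $l$ with $T:=T(k,l)\in[\epsilon\tau_k,2\epsilon\tau_k]$. By Lemma 4.6, Lemma 4.5 applies with $H=C\eta_k^{1-\gamma}$, and
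$$\Delta\le e_k-e_l+C\tau_k^{-s},\qquad\|w_l-w_k\|^2\le4T\Delta .$$

Suppose first that $e_k\ge T^{-1/(1-2\kappa)}$, so that $e_k^\kappa\le\sqrt{Te_k}$. With $\xi$ from Lemma 4.4,
$$Te_k\le\|\xi\|\,\|w_l-w_k\|+CT\Delta\le CT\sqrt{e_k\Delta}+CT\Delta .$$
Hence $\Delta\ge c_0e_k$, with $c_0\in(0,1)$ independent of $\epsilon$.

If instead $e_k<T^{-1/(1-2\kappa)}$, then (6) gives $e_l\le C_\epsilon\tau_k^{-s_1}$. In both cases,
$$(e_l)_+\le(1-c_0)(e_k)_++C_\epsilon\tau_k^{-s_1}.$$
Choose $\epsilon$ with $(1-c_0)(1+2\epsilon)^{s_1}<1$. Then $\tau_k^{s_1}(e_k)_+$ is bounded at the endpoints of successive windows, and by (6) it is bounded between them. Therefore
$$|e_k|=O(\tau_k^{-s_1}).\tag{7}$$
For $a+b<1$, the choice $s=(a-\delta)/(1-a-b)$ gives $|e_k|=O(k^{-c})$.

It remains to bound $q(w_k)$ from above. Let $l\ge k$ be the first index with $q(w_l)\le1$. It exists, since otherwise weight decay would drive the iterates to $0$. We have $w_l=tw_k$ with $0<t\le1$, and $e_k-e_l\ge(1-t)Q(w_k)$. Thus $\|w_l-w_k\|=O(k^{-c})$, and $q(w_k)\le1+O(k^{-c})$. This proves part 2.

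*Convergence.* If $2a+b>1$, we can choose $s>1$, and then $s_1>1$. By (5) and (7),
$$\|w_l-w_k\|\le C\tau_k^{-(s_1-1)/2}\qquad(\tau_k\le\tau_l\le3\tau_k).$$
Summing over geometrically growing windows gives the same bound, with a larger constant, for all $l\ge k$. This proves part 3. ∎

## 5 A Synthetic Example

We prove Theorem 3.2. Identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,x'\rangle=\operatorname{Re}(\bar xx')$. Take $u\in\mathbb R$, $v=(z_1,z_2)\in\mathbb C^2$, and
$$\phi(v;x)=|z_1|^2+\langle x,\bar z_1z_2\rangle .$$
The data are $n-2$ copies of $x_1=1/2$ and one copy each of $x_2=(2+\mathrm i)/2$ and $x_3=-(3+\mathrm i)/2$. All labels are $1$, and $n$ is a large absolute constant. Note that $x_1+x_2+x_3=0$. The gradient of $f_j$ is
$$\big(\phi_j,\ u(2z_1+\bar x_jz_2),\ ux_jz_1\big).$$

If $a+b>1$, start at a late index from a fixed point with $q=2$. The remaining sum of the $\beta_k$ is small, so no example ever becomes active. The limit is nonzero and has $q>1$, so it fails (1).

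Now let $2a+b\le1$. Fitted runs exist by (3). Suppose that one converges. By Theorem 3.1, its limit is a KKT point. We show that the hinge updates force the phase of $z_1$ to keep turning, which is a contradiction.

*The limit.* Averaging the three constraints gives $u|z_1|^2\ge1$ at the limit. In particular, the limit $u_\infty$ of $u_k$ is positive. With $\zeta=z_2/z_1$,
$$f_j=u|z_1|^2(1+\langle x_j,\zeta\rangle).$$
The $z_2$-block of (1) reads $\zeta=u\sum\alpha_jx_j$. Only indices minimizing $\langle x_j,\zeta\rangle$ occur, and that minimum is nonpositive. Hence $|\zeta|^2\le0$ at the limit, so $\zeta_k\to0$.

Since $\langle x_i,x_j\rangle>-4$, the three gradients have positive inner products at the limit. A late step with an active example therefore raises every $f_j$ by at least $\eta_k/C$. Any other step lowers each $f_j$ by at most $C\beta_k$. Steps of the second kind occur infinitely often, because $\sum\eta_k=\infty$. Induction from a late one gives $h(w_{k+1})\le C\beta_k=o(\eta_k)$. Consequently, if $j$ is active at step $k$, then
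$$\langle x_i-x_j,\zeta_k\rangle\ge-o(\eta_k)\quad\text{for all }i.\tag{8}$$

*The increments.* Let $m_{kj}$ be the total update weight on the input $x_j$ at step $k$, and put $X_k=\sum_jm_{kj}x_j$. The step replaces $z_1$ and $z_2$ by
$$z_1(1-\beta_k+2u\mu_k+u\bar X_k\zeta_k)\quad\text{and}\quad z_1\big((1-\beta_k)\zeta_k+uX_k\big).$$
Hence
$$d_k:=\zeta_{k+1}-\zeta_k=u_\infty X_k+o(\mu_k),$$
and $\arg z_1$ changes by $\operatorname{Im}(\bar d_k\zeta_k)+o(\mu_k|\zeta_k|)$.

All sums below run from a fixed late index to $K\to\infty$. Put $S=\sum\eta_k\mu_k$. By Abel summation, $\sum\eta_k(u_{k+1}-u_k)$ and $\sum\eta_kd_k$ are bounded. Since $\sum\eta_k\beta_k=\infty$, the first fact gives $S\to\infty$. The second gives $\sum\eta_kX_k=o(S)$, and hence
$$\sum\eta_km_{kj}=S/3+o(S)\quad\text{for each }j.$$

By (8), an active $j$ has $\langle x_j,\zeta_k\rangle\le-|\zeta_k|/C+o(\eta_k)$. Therefore
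$$|\zeta_{k+1}|^2-|\zeta_k|^2\le-\mu_k|\zeta_k|/C+C\eta_k\mu_k,$$
so $\sum\mu_k|\zeta_k|=O(S)$. As $\arg z_1$ converges, it follows that $\sum\operatorname{Im}(\bar d_k\zeta_k)=o(S)$.

*The contradiction.* Let $A$ be the real-linear map with $Ax_j=x_{j+1}-x_j$, indices taken modulo $3$. By (8),
$$\sum\langle\zeta_k,Ad_k\rangle\ge-o(S).$$
The antisymmetric part of $A$ contributes a multiple of $\sum\operatorname{Im}(\bar d_k\zeta_k)=o(S)$. The symmetric part telescopes to $O(1)-\frac12\sum\langle d_k,Ad_k\rangle$. Thus $\sum\langle X_k,AX_k\rangle\le o(S)$.

On the other hand, $\langle x_1,Ax_1\rangle=1/4$, $m_{k1}^2\ge\eta_km_{k1}/2$, and $m_{k2}+m_{k3}\le2\eta_k/n$. For an absolute constant $C_1$, these give
$$\sum\langle X_k,AX_k\rangle\ge\Big(\frac1{24}-\frac{C_1}n-o(1)\Big)S .$$
This is a contradiction when $n>24C_1$. ∎

## 6 Implementation Remarks

### 6.1 Stochastic subgradients

Assumption 2.2 holds for full batches, cyclic passes and arbitrary reshuffling. It holds almost surely for independent uniform sampling, by Chernoff's bound and the Borel–Cantelli lemma. Theorem 3.1 then applies to each fitted sample path. The frequency of an example may even tend to zero, provided it does so more slowly than $\lambda_k$ in the sense of Assumption 2.2.

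### 6.2 Reaching a fit

Some hypothesis of fit is unavoidable, since a network can be stuck at $w=0$. The hypothesis is automatic when the features remain separable.

**Lemma 6.1.** Let $a+b\le1$. Fix $w^0=(u^0,v^0)$ and $\gamma_0>0$, and put $\rho_0=n\mathcal L(w^0)/\gamma_0$. Suppose that whenever $\|v-v^0\|\le\rho_0+1$, some unit vector $\bar u$ has $\langle\bar u,\phi_j(v)\rangle\ge\gamma_0$ for all $j$. Then every full-batch run started from $w^0$ at a sufficiently late index is fitted.

For instance, suppose the data are linearly separable, as in [MNW19], and the input is concatenated to the last hidden layer. Then the lemma applies to every initialization, whatever the rest of the architecture.

### 6.3 Bias terms and several classes

A regularized output bias is a constant feature. For several classes, use one constraint for each example and each incorrect class. Score differences are linear in the output layer, so Theorem 3.1 applies unchanged.

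## 7 Conclusion

Once it fits the data, homotopic subgradient descent on the hinge loss converges to a KKT point of the hard-margin problem for general networks and adversarial data orders. Among polynomial schedules, this guarantee holds exactly when $a+b\le1<2a+b$.

As in the theory for exponential losses, the conclusion is first-order optimality in the full parameter space, and KKT points need not be local optima [VSS22]. The output layer, however, is globally optimal for the limiting features. The exponent $c$ is explicit, but our constants depend on the network and come from compactness arguments. We have no bounds for them in terms of width and depth.

## Appendix A: Lemma Proofs

We use the following published facts. The first four are in [DM96].

- **(F1)** First-order formulas in definable sets give definable sets. From a definable family of nonempty sets, one can choose elements definably.
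- **(F2)** In a definable family, subsets of $\mathbb R$ have boundedly many components, and functions of one variable have boundedly many monotone $C^1$ pieces. In particular, $\int|\varphi'|\le K\sup|\varphi|$ with $K$ uniform over the family.
- **(F3)** Definable sets and maps admit compatible finite $C^1$ cell decompositions. A cell in $\mathbb R^{d+1}$ is a submanifold that is either a $C^1$ graph or an open band over a cell in $\mathbb R^d$.
- **(F4)** Definable functions of one variable have Puiseux expansions at $0^+$ and grow at most polynomially at infinity.
- **(F5)** A Hausdorff limit of members of a bounded definable family of compact sets is definable [LS04].
- **(F6)** Let $\Gamma$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If its restriction to every set of at most $2^d$ points has an $L$-Lipschitz selection, then $\Gamma$ has a $C_dL$-Lipschitz selection [FS18, Theorem 1.1].

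### Proof of Lemma 2.3

*Step 1: a scale at which the network is almost conical.* For $\|z\|\le R+3$ and $0<r\le1$, let
$$\omega_j(z,r)=\frac1r\max\big\{|f_j(w)-f_j(z)-\langle g,w-z\rangle|:\ \|w-z\|=r,\ g\in D_j(w)\big\}.$$
Choose maximizers definably. Write $w=z+re(r)$ and $f_j(w)-f_j(z)=r\varphi(r)$, so that $\|e\|=1$ and $|\varphi|\le G$. For almost every $r$, the chain rule gives $\varphi+r\varphi'=\langle g,e+re'\rangle$. Thus $\omega_j\le r(|\varphi'|+G\|e'\|)$, and (F2) yields
$$\int_0^1\max_j\omega_j(z,r)\,\frac{dr}r\le K\quad\text{uniformly in }z.$$

Put $\epsilon=1/(48G)$. The set of $r$ where $\max_j\omega_j>\epsilon$ has logarithmic measure at most $K/\epsilon$ and boundedly many components. So there is a constant $A$ such that each interval $[\rho',A\rho']\subset(0,1]$ contains an interval $[\epsilon r/(2G),r]$ that avoids this set. At distances below $\epsilon r/(2G)$, the expression inside the maximum is at most $\epsilon r$ trivially. For this $r$,
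$$|f_j(w)-f_j(z)-\langle g,w-z\rangle|\le\epsilon r\quad\text{whenever }\|w-z\|\le r,\ g\in D_j(w).\tag{9}$$

*Step 2: the perceptron argument.* Let $z=(\bar u,v_k)$ with $\bar u=u_k/(1-h(w_k))$. Then $q(z)\ge1$ and $\|z-w_k\|\le2G\rho$. Take $r$ from Step 1 with $\rho'=100G^3\rho$. For small $\rho$ we have $r\le1/(2G)$.

Suppose that $w_k,\dots,w_{i-1}$ lie within distance $r$ of $z$, where $k<i\le l$. Then $\|w_i-w_k\|\le2r$. At each of these earlier iterates,
$$\langle\bar u,\phi_j(v)\rangle=f_j(\bar u,v)\ge1-Gr\ge\tfrac12.$$
Pairing the $u$-block of (2) with $\bar u$ and summing gives
$$\tfrac12M(k,i)\le2Gr+G^2T(k,i)\le3Gr.\tag{10}$$

For an active $j$, (9) gives $\langle g,w-z\rangle\le\epsilon r$, because $f_j(w)\le1\le f_j(z)$. With $M=M(k,i)$ and $T=T(k,i)$, expanding squares gives
$$\|w_i-z\|^2\le\tfrac14r^2+2\epsilon rM+2GrT+2G^2\eta_k(M+T)\le r^2 .$$
By induction this holds up to $i=l$. Then (10) gives $M(k,l)\le6Gr\le C\rho$. ∎

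### Proof of Lemma 4.1

We first show that if $k$ is large, $w_k\in B$ and $h(w_k)$ is small, then some $l>k$ satisfies
$$T(k,l)\le h(w_k)+C\eta_k,\qquad h(w_l)\le C\eta_l.\tag{11}$$

Split the indices from $k$ onward into blocks, where the block starting at $i$ has $\lceil i^b\rceil$ steps. Such a block has $T\asymp\eta_i$. Let $k'>k$ be the first block endpoint with $T(k,k')\ge h(w_k)$. Then $T(k,k')\le h(w_k)+C\eta_k$, and Lemma 2.3 gives $M(k,k')\le CT(k,k')$. So one of these blocks, say $[i,l)$, has $M(i,l)\le C\eta_i$.

If an example were active throughout this block, Assumption 2.2 would give $M(i,l)\ge\nu_i\eta_i/C$. This is impossible for large $k$. Each $f_j$ therefore exceeds $1$ somewhere in the block. The path in the block has length at most $C\eta_i$, which proves (11).

Apply (11) at $k_0$ to obtain $k_1$. By Lemma 2.3, $\|w_{k_1}-w_{k_0}\|\le\frac12$ if $\ell_R$ is small and $k_R$ is large.

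Repeat to obtain $k_2,k_3,\dots$, for as long as $k_m\le k_*$. The iterates up to $k_*$ lie in $B$, since steps have length at most $1$. We have $T(k_m,k_{m+1})\le C\eta_{k_m}$. Since $b<1$, this implies $k_{m+1}\le2k_m$ when $k_R$ is large. Lemma 2.3 now gives $h(w_k)\le C\eta_{k_m}\le C'\eta_k$ for $k_m\le k\le k_{m+1}$.

With this bound on $h$, Lemma 2.3 gives the bound on $M(k,l)$ whenever $T(k,l)$ is below a fixed constant $t_0$. Longer segments are cut into pieces with $T\in[t_0/2,t_0]$ and one remainder. ∎

### Proof of Lemma 4.3

We first show that every definable family of real functions $\varphi$ of one variable has a constant $K$ such that
$$\operatorname{meas}\{|\varphi'|>L|\varphi|\}\le K/L\quad\text{for all }L>0.\tag{12}$$

By (F2), apart from finitely many points, this set consists of boundedly many intervals on which $\varphi$ is $C^1$ and nonzero and $\varphi'/\varphi$ has constant sign. Suppose that $L$ times the length of such an interval is unbounded. For $m>0$, let $\Psi(m)$ be the infimum of
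$$\max\{|\varphi(\sigma)/\varphi(\sigma')|,\ |\varphi(\sigma')/\varphi(\sigma)|\}$$
over all $\varphi$, all $L$, and all segments $[\sigma,\sigma']$ in such intervals with $L(\sigma'-\sigma)=m$. Then $\Psi$ is definable and finite, and $\Psi(m)\ge\exp(m)$. This contradicts (F4) and proves (12).

Now, for each curve $z$, each $L$, and each $\sigma$ at which $(z,z')$ is not $L$-admissible, choose definably $2^d$ points $z_i(\sigma)$ that witness the failure. For almost every such $\sigma$, the maps $z_i$ are $C^1$ near $\sigma$ and the chain rule holds along them at $\sigma$. Consider the following finitely many functions of $\sigma$:

- the coordinates of $z_i-z$ and of $z_i-z_{i'}$;
- the functions $Q(z_i)-Q(z)$;
- the functions $f_j(z_i)-1$.

If all of them satisfied $|\varphi'|\le L|\varphi|$ at $\sigma$, the vectors $V_i=z_i'(\sigma)$ would meet every requirement of Definition 4.2. This contradicts the choice of the $z_i$. So, up to a null set, the failure set is covered by a fixed number of sets of the form (12). ∎

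### Proof of Lemma 4.4

For $A>0$, let $\varrho_A(z)$ be the smaller of $1$ and
$$\inf\{\|\xi\|:\ (z,\xi)\text{ is }A\text{-admissible},\ \langle\xi,z\rangle=Q(z)-Q^*\}.$$
For $\sigma\in(0,1)$, choose $z_A(\sigma)$ definably on the sphere $Q=Q^*+\sigma$, so that $\varrho_A(z_A(\sigma))$ is at least half the supremum of $\varrho_A$ on that sphere. Lemma 4.3 gives one constant $K$ for all $A$. Fix $A=4K$ and write $z=z_A$.

Take $L=2K/e$ in Lemma 4.3. It shows that every interval $(e,2e)\subset(0,1)$ contains a $\sigma$ for which $(z(\sigma),\sigma z'(\sigma))$ is $A$-admissible. The set of such $\sigma$ is definable and accumulates at $0$, so it contains all small $\sigma$.

Differentiating $Q(z(\sigma))=Q^*+\sigma$ gives $\langle\sigma z',z\rangle=\sigma$. Since $z$ is bounded, its Puiseux expansion gives $\|\sigma z'\|\le C\sigma^\kappa$ for some $\kappa\in(0,\frac12)$. Hence, for small $\sigma$, we have $\varrho_A\le2C\sigma^\kappa<1$ on the whole sphere. ∎

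### Proof of Lemma 4.5

Write $T=T(k,l)$ and $\hat T=T+\eta$. Applying the hypothesis to $(k,l)$, $(k,i)$ and $(i,l)$ gives
$$\Delta\ge H\hat T^\gamma\ge\eta,\qquad|Q(w_i)-Q(w_k)|\le\Delta\quad(k\le i\le l).\tag{13}$$
By (F6), the map $\Gamma$ of Definition 4.2 has a $CL$-Lipschitz selection $V$ on $B$. Necessarily $V(w_k)=\xi$. From (2), (4) and (13),
$$\Big|\sum_{k\le i<l}\langle V(w_i),w_{i+1}-w_i\rangle+T\langle\xi,w_k\rangle\Big|\le LT\Delta+C_0^2L\eta\hat T\le CL\hat T\Delta.\tag{14}$$

We compare the sum in (14) with $\langle\xi,w_l-w_k\rangle$ by dyadic refinement, as in Young integration [You36]. For $2^m\le\hat T/\eta$, cut the path at the first indices where $T(k,\cdot)$ reaches the multiples of $2^{-m}T$. This gives nested partitions into $2^m$ pieces $[i,i']$, possibly trivial, each with $\hat T(i,i')\le3\cdot2^{-m}\hat T$. Summing over the pieces, put
$$S_m=\sum\langle V(w_i),w_{i'}-w_i\rangle,\qquad W_m=\sum\|w_{i'}-w_i\|^2.$$
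The hypothesis on $E$ and (13) give
$$W_m\le6\cdot2^{-m}\hat T\sum\big(Q(w_i)-Q(w_{i'})+H\hat T(i,i')^\gamma\big)\le C2^{-m\gamma}\hat T\Delta .$$

Splitting $[i,i'']$ at $i'$ changes the Riemann sum by $\langle V(w_{i'})-V(w_i),w_{i''}-w_{i'}\rangle$. Hence $|S_m-S_{m-1}|\le CLW_m$, and these errors sum to at most $CL\hat T\Delta$.

At the last level, each piece has path length at most $C\eta$, by (4). So the last $S_m$ differs from the sum in (14) by at most $2^mCL\eta^2\le CL\hat T\Delta$. Since $S_0=\langle\xi,w_l-w_k\rangle$, the lemma follows. ∎

### Proof of Lemma 4.6

We rescale a sequence of counterexamples and show that its limit obeys an exact energy inequality.

*Step 1: rescaling.* If the lemma fails, there is a sequence of $\eta$-paths, indexed by $m$, for which
$$H:=\max_{i\le i'}\frac{E(i,i')}{\hat T(i,i')^\gamma}\quad\text{satisfies}\quad \frac H{\eta^{1-\gamma}}\to\infty.$$
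All quantities, including $\eta$, depend on $m$. Replace each path by a subpath $w_k,\dots,w_l$ that attains the maximum. Lemma 4.5 applies, with this $H$, to all of its subpaths. Let $T,\hat T,\Delta$ refer to the whole path. By (4), $E(k,l)\le C\hat T$, and so $T/\eta\to\infty$.

Put $r=\sqrt{T\Delta}$ and
$$\Pi(w)=\Big(\frac{w-w_k}r,\ \frac{Q(w)-Q(w_k)}\Delta\Big).$$
For $t\in[0,1]$, let $i(t)$ be the first index $i\ge k$ with $T(k,i)\ge tT$, and set $Z_m(t)=(X_m(t),Y_m(t))=\Pi(w_{i(t)})$. By (13), $|Y_m|\le1$. The bound on $E$ then gives $\|Z_m\|\le3$ for large $m$.

Let $\Lambda_m$ be the set of triples $(\Pi(z),P,\epsilon)$ with $z\in B$, $\|\Pi(z)\|\le3$, $P\in\mathbb R^{d+1}$, $\|P\|\le1$ and $\epsilon\in[0,1]$, such that
$$|\langle P,\Pi'(z)\xi\rangle|\le\epsilon L\quad\text{for all }L>0\text{ and all }L\text{-admissible pairs }(z,\xi).$$
These sets are nonempty and belong to one bounded definable family, with parameters $(w_k,r,\Delta)$. Pass to a subsequence along which their closures have a Hausdorff limit $\Lambda$, and along which $H\hat T^\gamma/\Delta\to\theta\in[0,1]$. By (F5), $\Lambda$ is definable.

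Let $Z=(X,Y)$ be a cluster point of $(Z_m)$ for pointwise convergence. For any finite set of times, a subsequence converges to $Z$ at those times. We obtain $Z(0)=0$ and
$$1=2\theta-Y(1),\qquad\theta=Y(1)+\tfrac12\|X(1)\|^2,\tag{15}$$
$$Y(t)-Y(s)+\frac{\|X(t)-X(s)\|^2}{2(t-s)}\le(t-s)^\gamma\qquad(s<t).\tag{16}$$
By (16), $X$ is continuous. Also by (16), $Y$ has one-sided limits everywhere, and hence only countably many discontinuities.

We will prove
$$Y(1)+\|X(1)\|^2\le0.\tag{17}$$
Together with $\theta\ge0$ and the second equation in (15), this forces $\theta=0$ and $Z(1)=0$. That contradicts the first equation in (15).

*Step 2: secant directions.* Fix $s<t$. Apply Lemma 4.5 between $i(s)$ and $i(t)$, and divide by $r^2=T\Delta$. The left side becomes $|\langle\tilde P,\Pi'(w_{i(s)})\xi\rangle|$, where
$$\tilde P=\big(X_m(t)-X_m(s),\ T(i(s),i(t))/T\big).$$
For large $m$, the right side is at most
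$$CL(t-s)\big(|Y_m(t)-Y_m(s)|+(t-s)^\gamma\big),$$
and $\|\tilde P\|\ge(t-s)/2$.

Let $P_{st}$ be the unit vector along $(X(t)-X(s),t-s)$. Normalizing and passing to the limit gives
$$(Z(s),P_{st},\epsilon_{st})\in\Lambda,\qquad\epsilon_{st}=C\big(|Y(t)-Y(s)|+(t-s)^\gamma\big),$$
whenever $\epsilon_{st}<1$. Put $\Lambda^0=\{(\zeta,P):(\zeta,P,0)\in\Lambda\}$. Since $\Lambda$ is closed, we conclude:

$(\ast)$ If $Y$ is continuous at $s$, then every limit point $P$ of $P_{st}$ as $t\downarrow s$ satisfies $(Z(s),P)\in\Lambda^0$.

*Step 3: orthogonality.* We claim that $\langle P,\zeta'\rangle=0$ along every definable $C^1$ curve $(\zeta(\sigma),P(\sigma))$ in $\Lambda^0$, defined on a compact interval.

Let $\epsilon_m\to0$ exceed the Hausdorff distance between $\Lambda_m$ and $\Lambda$. For each $\sigma$, choose $z_m(\sigma)$ and $P_m(\sigma)$ that give a triple of $\Lambda_m$ within $\epsilon_m$ of $(\zeta(\sigma),P(\sigma),0)$. By (F1), these choices can be made within one definable family.

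Lemma 4.3 with $L=\epsilon_m^{-1/2}$ shows that
$$|\langle P_m,(\Pi\circ z_m)'\rangle|\le\epsilon_m^{1/2}$$
outside a set of measure $K\epsilon_m^{1/2}$. By (F2), $\int\|(\Pi\circ z_m)'-\zeta'\|\le C\epsilon_m$. Since $P_m\to P$ uniformly, the claim follows.

Next we show that $\mathbb R^{d+1}$ has a $C^1$ cell decomposition in which every cell $\Sigma$ satisfies
$$P\perp\operatorname{Tan}_\zeta\Sigma\quad\text{whenever }\zeta\in\Sigma\text{ and }(\zeta,P)\in\Lambda^0.\tag{18}$$
In any cell $\Sigma$, the set of $\zeta$ where (18) fails has dimension less than $\dim\Sigma$. Otherwise (F1) and (F3) would give a $C^1$ choice of a non-orthogonal $P(\zeta)$ on a relatively open set, and a suitable definable curve in that set would contradict the claim. Property (18) passes to subcells. Refining successively, in order of decreasing dimension, produces the decomposition.

*Step 4: proof of (17).* Let $\xi_0=X(1)$, fix $\epsilon>0$, and put
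$$\psi(t)=Y(t)+2\langle\xi_0,X(t)\rangle-(\|\xi_0\|^2+\epsilon)t .$$
Since $\epsilon$ is arbitrary, it suffices to prove $\psi(1)\le0$. Suppose that $\psi(1)>0=\psi(0)$.

By (16), for $s<t$ the increment $\psi(t)-\psi(s)$ is bounded above by a function of $t-s$ that tends to $0$ with $t-s$. For each level $\ell\in(0,\psi(1))$, the time $t_\ell=\inf\{t:\psi(t)\ge\ell\}$ therefore satisfies $\psi(t_\ell)=\ell$. These times increase strictly with $\ell$.

Uncountably many of them are continuity points of $Y$ that $Z$ maps into one and the same cell $\Sigma$. Among these there are times $s$ and $t_i\downarrow s$ with $t_i>s$, because a set of reals has only countably many points isolated from the right. Note that $\psi(t_i)>\psi(s)$.

Put $\delta_i=\|(X(t_i)-X(s),t_i-s)\|$, and pass to a subsequence with $P_{st_i}\to(P_1,P_2)$. This is a unit vector with $P_2\ge0$. By $(\ast)$ and (18), it is normal to $\Sigma$ at $Z(s)$. Moreover, $P_1$ is tangent at $X(s)$ to the base cell of $\Sigma$.

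If $\Sigma$ were a band, $(P_1,P_2)$ would also be tangent to $\Sigma$, which is impossible. So $\Sigma$ is a $C^1$ graph. Then $(Y(t_i)-Y(s))/\delta_i$ has a limit $\dot Y$, and $(P_1,\dot Y)$ is tangent to $\Sigma$. Orthogonality gives
$$\|P_1\|^2+P_2\dot Y=0.$$
Hence $P_2>0$, and
$$\frac{\psi(t_i)-\psi(s)}{\delta_i}\longrightarrow-\frac{\|P_1-P_2\xi_0\|^2}{P_2}-\epsilon P_2<0 .$$
This contradicts $\psi(t_i)>\psi(s)$. ∎

### Proof of Lemma 3.4

For large $k$, the vector $\tilde u=u_k/(1-h(w_k))$ is feasible for the features at $v_k$. So $u_k^*$ exists, is bounded, and satisfies $\langle\tilde u-u_k^*,u_k^*\rangle\ge0$. With $\xi=u_k-u_k^*$, it follows that
$$\|\xi\|^2\le\langle\xi,u_k\rangle+C\eta_k.$$

Choose $l$ with $T=T(k,l)\asymp k^{-c/3}$. By (5) and (7),
$$r:=\max_{k\le i\le l}\|w_i-w_k\|\le Ck^{-2c/3}.$$
If $j$ is active at a step $i$ in this window, then
$$\langle\xi,\phi_j(v_i)\rangle\le f_j(w_k)-1+Cr\le C'r.$$
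Pair the $u$-block of (2) with $\xi$, sum over the window, and use $M(k,l)\le CT$. This gives
$$\langle\xi,u_k\rangle\le\|\xi\|r/T+Cr\le C\|\xi\|k^{-c/3}+Ck^{-2c/3}.$$
Hence $\|\xi\|=O(k^{-c/3})$, and
$$\|u_k\|^2-\|u_k^*\|^2\le2\langle\xi,u_k\rangle\le Ck^{-2c/3}.$$

Both norms are bounded away from zero. The angle gap is at most $\|\xi\|^2/(2\|u_k\|\|u_k^*\|)$. The margin gap is nonnegative, and its upper bound follows from the last display and $q(w_k)\ge1-C\eta_k$. ∎

### Proof of Lemma 6.1

Let $\mathcal D(w)$ be the set of vectors $\frac1n\sum_j\theta_jg_j$ with $g_j\in D_j(w)$ and $\theta_j\in[0,1]$, where $\theta_j=1$ if $f_j(w)<1$ and $\theta_j=0$ if $f_j(w)>1$. This map is locally bounded, with convex values and closed graph.

Suppose there are runs from $w^0$ that are not fitted and whose starting indices tend to infinity. Interpolate them linearly in the time $\sum\eta_k$. Stop each when it reaches distance $\rho_0+1$ from $w^0$, or at time $n\rho_0/\gamma_0+1$, whichever comes first. Since $\eta_k,\lambda_k\to0$, a subsequence converges uniformly to a solution of $w'\in\mathcal D(w)$ that runs until one of these two events [Fil88, §7].

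By the chain rule, $\frac d{dt}\mathcal L(w)=-\|w'\|^2$ almost everywhere. Here we use that $\frac d{dt}f_j(w)=0$ almost everywhere on $\{f_j=1\}$. While $\mathcal L>0$, we have $\|w'\|\ge\langle\bar u,u'\rangle\ge\gamma_0/n$. So the solution reaches zero loss within time $n\rho_0/\gamma_0$ and path length $\rho_0$, before it is stopped.

The approximating runs then satisfy (3) with $R=\|w^0\|+\rho_0+1$. By Theorem 3.1 they are fitted, a contradiction. ∎
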